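# Exponential Rates for Autoregressive Modeling When the Innovations Have an Atom at Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldenshluger and Zeevi (2001) found the minimax rate $\sqrt{\ln n/n}$ for estimating the AR(∞) coefficients of a Gaussian process whose transfer function is analytic, and bounded away from zero and infinity, in a disc of radius $\rho>1$. We ask how far this rate can be improved by changing only the law of the innovations. Suppose that an innovation equals zero with probability $q\in(0,1)$, and otherwise has a bounded density with a finite exponential moment. We show that the minimax risks of modeling and of one step prediction are then exponentially small in $n$. For $q\le1/2$ we find the exact exponent at every fixed confidence level: both minimax errors equal $\rho^{-nq/(1+q)+o(n)}$. This exponent is approached by least squares on a data-selected set of times, with a model order that is linear in $n$ and does not depend on $\rho$. For $q>1/2$ our upper and lower exponents differ by a factor less than two.

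## 1 Introduction

A linear process of unknown structure is commonly modeled by an autoregression whose order grows with the sample size. Shibata (1980) developed an efficiency theory for the choice of this order, and Ing and Wei (2005) extended it to prediction of the observed trajectory. Goldenshluger and Zeevi (2001) took the minimax point of view. For Gaussian processes with AR coefficients decaying like $\rho^{-j}$, they proved that no estimator has a better rate than $\sqrt{\ln n/n}$. They also showed that regularized least squares of order $\ln n/(2\ln\rho)$ attains it.

In their discussion, Goldenshluger and Zeevi suggest that moment and mixing conditions can replace Gaussianity. Their lower bound certainly persists in any family that contains the Gaussian processes. For a fixed non-Gaussian law the situation is different. Irregular innovation densities are known to improve polynomial rates [see, e.g., Gruber and Jirak (2022)], and atoms can have a much stronger effect.

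The closest earlier results concern blind deconvolution. For inputs with finite support, Gamboa and Gassiat (1996) proved that a finite autoregression is almost surely recovered exactly from finitely many observations. Gassiat and Gautherat (1999) showed that, for noiseless observations, the speed of convergence is governed by the $\ell_1$ tail of the inverse filter. Sun and Donoho (2021) considered sufficiently sparse Bernoulli–Gaussian inputs. Given a suitable initial approximation, they recover an inverse filter of length $k$ from order $k\ln k$ observations, and they prove stability under truncation of an infinite filter. These works show that very high accuracy is possible. To our knowledge, neither the best accuracy over a nonparametric class nor a matching minimax lower bound has been obtained.

In this paper we keep the class of Goldenshluger and Zeevi and give the innovations an atom of mass $q$ at zero. For $q\le1/2$ we determine the exponent of the minimax error in probability, for both modeling and prediction. The lower bound applies to all procedures, and prediction refers to the observed trajectory. The upper bound rests on a least singular value estimate for a random Toeplitz matrix whose rows are selected by its own zero entries.

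Section 2 describes the framework, and Section 3 states the results. An example and some remarks follow in Sections 4 and 5. Appendices A, B and C contain the proofs.

## 2 Minimax framework and overview of results

The following condition is in force throughout.

**Assumption A.** *The variables $(\xi_t)_{t\in\mathbf Z}$ are i.i.d. with mean zero and variance one. Each equals $0$ with probability $q\in(0,1)$, and is otherwise drawn from a law $\nu$ with a bounded density. Moreover, $Ee^{a_0|\xi_t|}<\infty$ for some $a_0>0$.*

Fix $\rho>1$ and $0<l<1<L$. Let $\mathcal H_\rho=\mathcal H_\rho(l,L)$ be the family of real processes

$$X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\qquad \varepsilon_t=\sigma\xi_t,$$

for which $\Psi(z)=\sum_j\psi_jz^j$ is analytic in a neighborhood of the disc $|z|\le\rho$ and satisfies $l\le|\Psi|\le L$ on that disc. The scale $\sigma\in[L^{-1},1]$ is fixed by $EX_t^2=1$. With Gaussian $\xi_t$, this would be exactly the class of Goldenshluger and Zeevi.

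Write $\Phi=1/\Psi=1-\sum_{j\ge1}\phi_jz^j$. Cauchy's estimates give $|\psi_j|\le L\rho^{-j}$ and $|\phi_j|\le l^{-1}\rho^{-j}$. The best predictor of $X_t$ from the infinite past is

$$X_t^*=X_t-\varepsilon_t=\sum_{j\ge1}\phi_jX_{t-j}.$$

We observe $X_1,\dots,X_n$. Let $\|\cdot\|$ denote the $\ell_2$ norm, or the operator norm of a matrix. For $p\in(0,1)$, the minimax modeling error at level $p$ is

$$r_m^*(n,p)=\inf\Big\{r:\ \inf_{\hat\phi}\sup_{\mathcal H_\rho}P\{\|\hat\phi-\phi\|>r\}\le p\Big\}.$$

The prediction error $r_p^*(n,p)$ is defined in the same way, with $|\hat X_{n+1}-X^*_{n+1}|$ in place of $\|\hat\phi-\phi\|$. We also consider the original mean square risks

$$\mathcal R_m^*=\inf_{\hat\phi}\sup_{\mathcal H_\rho}\big[E\|\hat\phi-\phi\|^2\big]^{1/2},\qquad \mathcal R_p^*=\inf_{\hat X_{n+1}}\sup_{\mathcal H_\rho}\big[E(\hat X_{n+1}-X_{n+1})^2-\sigma^2\big].$$

Our results involve the exponents

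$$\kappa=\frac q{1+q},\qquad \bar\kappa=\frac q{1+\min(q,1-q)},$$

which coincide when $q\le1/2$.

An informal count explains these values. At precision $\rho^{-d}$ there are $d$ unknown coefficients. Each zero innovation after time $d$ gives one linear equation for them, and $q(n-d)=d$ yields $d=\kappa n$.

Two difficulties arise in making this count rigorous. For the upper bound, the equations must not be exponentially ill-conditioned. For the lower bound, the roughly $qd$ zeros before time $d$ must be shown not to help. The corresponding equations involve about $(1-q)d$ nonzero innovations from before the sample, and these suffice to absorb them when $q\le1/2$.

## 3 Main results

Fix $\rho_0>1$ and $x\in(0,\kappa)$, and put $d=\lfloor xn\rfloor$. For a sequence $\theta$ define the residuals

$$\Delta_t(\theta)=X_t-\sum_{j=1}^d\theta_jX_{t-j},\qquad d<t\le n.$$

Let $\mathcal G$ be a finite subset of the AR sequences of $\mathcal H_{\rho_0}$ that forms a $\rho_0^{-d}$-net of them in $\ell_1$. Call $t$ a *hit* for $\theta$ if $|\Delta_t(\theta)|\le n^2\rho_0^{-d}$. Choose a pilot estimate $\tilde\phi\in\mathcal G$ with the largest number of hits, and set

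$$\hat Z=\{t\in(d,n]:\ |\Delta_t(\tilde\phi)|\le\rho_0^{-d/2}\}.$$

Our estimator and predictor are

$$(\hat\phi_1,\dots,\hat\phi_d)=\mathop{\rm argmin}_{\theta\in[-1/l,\,1/l]^d}\ \sum_{t\in\hat Z}\Delta_t(\theta)^2,\qquad \hat X_{n+1}=\sum_{j=1}^d\hat\phi_jX_{n+1-j}. \tag{1}$$

We take the minimizer of least norm, and put $\hat\phi_j=0$ for $j>d$.

### 3.1 Accuracy of AR approximation

**Theorem 1.** *Let Assumption A hold, let $1<\rho_0\le\rho$, and let $0<y<x<\kappa$. There is $c>0$ such that, for all large $n$, the estimator (1) satisfies*

$$\sup_{\mathcal H_\rho}P\{\|\hat\phi-\phi\|>\rho^{-yn}\}\le e^{-cn}.$$

**Remark 1.** The estimator depends on $x,\rho_0,l,L$, but not on $\rho$ or $\nu$. Thus it adapts to every $\rho\ge\rho_0$.

The next theorem applies to all estimators, including those that know $\rho$ and the law of $\xi_t$.

**Theorem 2.** *Let Assumption A hold and let $y>\bar\kappa$. Then*

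$$\lim_{n\to\infty}\ \inf_{\hat\phi}\ \sup_{\mathcal H_\rho}P\{\|\hat\phi-\phi\|>\rho^{-yn}\}=1.$$

Together the two theorems give the exact exponent.

**Corollary 1.** *Let Assumption A hold with $q\le1/2$. For every fixed $p\in(0,1)$,*

$$\lim_{n\to\infty}\frac1n\ln r_m^*(n,p)=-\frac q{1+q}\ln\rho. \tag{2}$$

**Remark 2.** For a small $c>0$, the class contains the process with $\Phi(z)=1-c(z/\rho)^{d+1}$. Every fit of order $d$ has error at least $c\rho^{-d-1}$ there. Hence attaining the exponent in (2) requires an order of at least $(\kappa-o(1))n$.

### 3.2 Prediction via AR approximation

**Theorem 3.** *Let Assumption A hold.*

*(i) Under the conditions of Theorem 1, the predictor (1) satisfies, for some $c>0$ and all large $n$,*

$$\sup_{\mathcal H_\rho}P\{|\hat X_{n+1}-X_{n+1}^*|>\rho^{-yn}\}\le e^{-cn}.$$

*(ii) For every $y>\bar\kappa$,*

$$\lim_{n\to\infty}\ \inf_{\hat X_{n+1}}\ \sup_{\mathcal H_\rho}P\{|\hat X_{n+1}-X_{n+1}^*|>\rho^{-yn}\}=1.$$

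*In particular, (2) also holds for $r_p^*(n,p)$ when $q\le1/2$.*

**Corollary 2.** *Let Assumption A hold. There is $c>0$ such that, for every $y>\bar\kappa$ and all large $n$, both $(\mathcal R_m^*)^2$ and $\mathcal R_p^*$ lie between $\frac12\rho^{-2yn}$ and $e^{-cn}$.*

## 4 An example

Take $\nu=N(0,(1-q)^{-1})$. As $q\to0$, the law of $\xi_t$ converges to the standard Gaussian law in total variation. For every $q$, the covariance functions in $\mathcal H_\rho$ are exactly those of the Gaussian class. Nevertheless, each fixed $q\in(0,1)$ turns the rate $\sqrt{\ln n/n}$ into an exponential one.

For instance, let $\rho=2$. The Gaussian theory prescribes an order near $\frac12\log_2n$. If one innovation in ten is zero, the appropriate order is near $n/11$, and the minimax error at any fixed level is $2^{-n/11+o(n)}$.

## 5 Discussion

1. For $q>1/2$ we have not determined the exponent. Our bounds place it between $\kappa\ln\rho$ and $\bar\kappa\ln\rho$. Closing the gap requires deciding whether an estimator can exploit the sparsity of the unobserved past.

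2. The exact exponents of the mean square risks also remain open, since exponentially rare samples with few zeros contribute to these risks.

3. The results are asymptotic, with the innovation law and $\rho,l,L$ fixed, and they assume noiseless observations. The pilot estimate uses an exhaustive search, so we make no claim of computational efficiency.

## A Preliminary results

Put $s=1-q$, $Z=\{t:\xi_t=0\}$ and $S=\mathbf Z\setminus Z$. Given $S$, the variables $(\xi_t)_{t\in S}$ are i.i.d. with law $\nu$.

Intervals of indices consist of integers, and $n$ is always large enough. The constants $c,C>0$ may depend on fixed parameters, but not on $n$ or on the process. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$.

Write $\mathrm{rk}_\tau A$ for the number of singular values of $A$ exceeding $\tau$. We use three standard facts:

- $\mathrm{rk}_{\tau+\tau'}(A+A')\le\mathrm{rk}_\tau A+\mathrm{rk}_{\tau'}A'$.
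- Passing to a submatrix does not increase $\mathrm{rk}_\tau$.
- Deleting $k$ rows lowers $\mathrm{rk}_\tau$ by at most $k$.

Call $S$ *$\alpha$-regular* if, for all intervals $I\subset[-4n,4n]$ and all $1\le j\le4n$,

$$\big||S\cap I|-s|I|\big|\le\alpha n,\qquad \big||S\cap(S-j)\cap I|-s^2|I|\big|\le\alpha n.$$

**Lemma 1.** *For each fixed $\alpha>0$, the set $S$ is $\alpha$-regular w.o.p. If $S$ is $\alpha$-regular, and $A\subset[1,2n]$ and $B\subset[1,n]$ satisfy $(A-B)\cap S=\emptyset$, then $\min(|A|,|B|)\le4\alpha n/s^2$.*

**Proof.** The first assertion follows from the bounded differences inequality and a union bound. For the second, put $f=\mathbf 1_S-s$. By the Cauchy–Schwarz inequality and regularity,

$$s^2|A|^2|B|^2\le|A|\sum_{t=1}^{2n}\Big(\sum_{j\in B}f(t-j)\Big)^2\le|A|\big(2n|B|+3\alpha n|B|^2\big).$$

Hence either $|B|<2/\alpha$ or $|A|\le4\alpha n/s^2$. ■

Consider a matrix in which each entry is either zero or one of the variables $w_1,w_2,\dots$. Suppose that no variable occurs twice in a row or in a column. The *greedy rule* treats the variables in order. At step $i$ it selects all cells containing $w_i$ whose row and column are still *free*, meaning that they contain no previously selected cell. At the end, no variable lies in both a free row and a free column.

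The use of a matching whose monomial cannot cancel in a determinant goes back at least to Fan and Losonczy (1996). We need a quantitative version.

**Lemma 2.** *Let the $w_i$ be independent, with densities bounded by $K$. Take any $k\le N$ selected cells, and let $Q$ be the minor formed by their rows and columns. Then $E|Q|^{-1/(2N)}\le1+4K$.*

**Proof.** Suppose that $k_i$ of these cells contain $w_i$. Let $Q_i$ be the minor formed by those selected at step $i$ or later.

By the greedy rule, the matrix of $Q_i$ contains no $w_j$ with $j<i$, and it contains $w_i$ only in the $k_i$ cells just mentioned. Thus $Q_i$ has degree $k_i$ in $w_i$, with leading coefficient $\pm Q_{i+1}$.

For every complex $z$ we have $E|w_i-z|^{-1/2}\le1+4K$. Factoring $Q_i$ in $w_i$ and applying Hölder's inequality gives

$$E|Q_i|^{-1/(2N)}\le(1+4K)^{k_i/N}E|Q_{i+1}|^{-1/(2N)}.$$

The empty minor equals one, so iteration proves the lemma. ■

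**Lemma 3.** *Let $A$ have at most $n$ rows and columns, with $\mathrm{rk}_\tau A\ge k$. If $w$ has i.i.d. coordinates with law $\nu$, then for all vectors $b$ and all $r>0$,*

$$P\{\|Aw-b\|\le r\}\le C^n(r/\tau)^k.$$

**Proof.** By the Cauchy–Binet formula, the squares of the $k\times k$ minors sum to at least $\tau^{2k}$. There are at most $4^n$ of them, so one has modulus at least $2^{-n}\tau^k$. Condition on the coordinates of $w$ outside its columns. The event then confines the remaining coordinates to a set of volume at most $2^n(2r/\tau)^k$. ■

### A.1 A least singular value bound

**Lemma 4.** *Let $0<x<\kappa$, $m=\lfloor xn\rfloor$ and $\gamma>0$. Then w.o.p., simultaneously for all $D\subset[1,n]$ with $|D|\le n^{3/4}$ and all $h\in\mathbf R^m$,*

$$\sum_{t\in(Z\cap(m,n])\setminus D}\Big(\sum_{j=1}^mh_j\xi_{t-j}\Big)^2\ge e^{-2\gamma n}\|h\|^2.$$

**Remark 3.** The threshold $\kappa$ is sharp, because for $x>\kappa$ there are fewer rows than columns w.o.p. Onatski and Kargin (2024) study the least singular value of rectangular Toeplitz matrices with all rows present. Here the retained rows are determined by the same variables that fill the matrix.

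**Proof.** See Appendix C.1.

## B Proofs of main results

### B.1 Proof of Theorem 1

$1^0$. The event $\Omega=\{|\xi_t|\le n+|t|\text{ for all }t\in\mathbf Z\}$ holds w.o.p. On this event $|X_t|\le C(n+|t|)$. Hence, for any sequence $\theta$ and $d<t\le n$,

$$|\Delta_t(\theta)-\varepsilon_t|\le Cn\Big(\sum_{j\le d}|\theta_j-\phi_j|+\rho^{-d}\Big). \tag{3}$$

For $\theta\in\mathcal G$ define $h=h(\theta)$ by

$$\Big(1-\sum_{j\ge1}\theta_jz^j\Big)\Psi(z)=1+\sum_{j\ge1}h_jz^j.$$

Then $|h_j|\le(L/l)\rho_0^{-j}$ and $\|\theta-\phi\|\le\|h\|/l$. On $\Omega$ we also have

$$\Big|\sigma^{-1}\Delta_t(\theta)-\xi_t-\sum_{j\le d}h_j\xi_{t-j}\Big|\le Cn\rho_0^{-d}. \tag{4}$$

$2^0$. We show that few hits lie in $S$. For $j\le\sqrt n/\ln\rho_0$, round $h_j$ to the nearest multiple of $e^{-\sqrt n}$, and replace the other coordinates by zero. The resulting sequences $\bar h$ belong to a deterministic set of cardinality at most $e^{Cn}$.

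By (4), on $\Omega$ a hit at time $t$ implies

$$\Big|\xi_t+\sum_j\bar h_j\xi_{t-j}\Big|\le n^2e^{-\sqrt n}.$$

Fix $\bar h$. Given the past, the probability that this inequality holds and $t\in S$ is at most $Cn^2e^{-\sqrt n}$. Take a union bound over $\bar h$ and over sets of times. The probability that $\Omega$ holds and some $\theta\in\mathcal G$ has more than $n^{3/4}$ hits in $S$ is at most

$$e^{Cn}2^n\big(Cn^2e^{-\sqrt n}\big)^{n^{3/4}}\le e^{-n}.$$

$3^0$. Since $\mathcal H_\rho\subset\mathcal H_{\rho_0}$, (3) shows that the point of $\mathcal G$ nearest to $\phi$ hits all of $Z\cap(d,n]$. The pilot has at least as many hits, and at most $n^{3/4}$ of them lie in $S$. It therefore misses at most $n^{3/4}$ points of $Z\cap(d,n]$.

Lemma 4 and (4) now give, for any fixed $\gamma>0$,

$$\|\tilde\phi-\phi\|\le n^3e^{\gamma n}\rho_0^{-d}\qquad\text{w.o.p.}$$

For small $\gamma$, (3) then yields $\max_t|\Delta_t(\tilde\phi)-\varepsilon_t|\le\rho_0^{-d/2}$. Since $\nu$ has a bounded density, w.o.p. $|\varepsilon_t|>2\rho_0^{-d/2}$ for all $t\in S\cap[1,n]$. Consequently $\hat Z=Z\cap(d,n]$ w.o.p.

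$4^0$. Put $v=(\hat\phi_j-\phi_j)_{j\le d}$. The vector $(\phi_j)_{j\le d}$ is feasible in (1), so by (3),

$$\sum_{t\in\hat Z}\Big(\sum_{j\le d}v_jX_{t-j}\Big)^2\le4\sum_{t\in\hat Z}\Delta_t(\phi)^2\le Cn^3\rho^{-2d}.$$

Let $g=v*\psi$, so that $\sum_jv_jX_{t-j}=\sigma\sum_{j\ge1}g_j\xi_{t-j}$. We have $\|g\|\ge l\|v\|$, and $|g_j|\le C\rho^{d-j}\|v\|$ for $j>d$.

Choose $x'\in(x,\kappa)$ and put $m=\lfloor x'n\rfloor$. Applying Lemma 4 to $(g_j)_{j\le m}$ gives, w.o.p.,

$$Cn^{3/2}\rho^{-d}\ge\Big(\frac l2e^{-\gamma n}-Cn^{3/2}\rho^{d-m}\Big)\|v\|.$$

For $\gamma<\min(x'-x,x-y)\ln\rho$ this implies $\|v\|\le\rho^{-yn}/2$. The tail $(\phi_j)_{j>d}$ has norm at most $C\rho^{-d}$, and the theorem follows. ■

### B.2 Proof of Theorem 2

We construct a prior under which a rescaled, slightly longer sample has density at most $e^{o(n^2)}$, outside an event of small probability. Accurate predictions would confine that sample to a set whose volume is too small for such a density.

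$1^0$. *The prior.* We may assume $y<1$. Fix $\bar\kappa<x<y'<y$. Choose $\beta>0$ so small that $q_1=q+\beta<1$ and

$$q_1(1+\beta)<x\big(1+\min(q_1,1-q_1)\big). \tag{5}$$

Put $m=\lfloor xn\rfloor$, $N=\lfloor(1+\beta)n\rfloor$ and $\delta_0=n^{-2}\rho^{-m}$. Let $u$ be uniform on $[-1,1]^m$, and let $\delta$ be uniform on $[\delta_0/2,\delta_0]$. These are independent of each other and of $(\xi_t)$. Set

$$\Psi(z)=1+\delta\sum_{j=1}^mu_jz^j.$$

Then $|\Psi-1|\le1/n$ on $|z|\le\rho$, so the prior is supported on $\mathcal H_\rho$. In this proof $P$ includes the prior.

For $1\le t\le N$ define

$$Y_t=\begin{cases}X_t=\varepsilon_t+\delta\sum_ju_j\varepsilon_{t-j},&t\in S,\\ X_t/\delta=\sum_ju_j\varepsilon_{t-j},&t\in Z.\end{cases}$$

Given $S$ and $\delta$, the vector $Y$ is a polynomial map of degree at most two in

$$\omega=\big(u,(\varepsilon_t)_{t\in S\cap(-m,N]}\big).$$

$2^0$. *A matching.* Realize $S$ as $S_1\cup S_2$, where $S_1$ and $S_2$ are independent Bernoulli sets with densities $1-q_1$ and $1-q/q_1$. Form a matrix with rows $t\in[1,N]\setminus S_1$ and two types of columns:

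- *past columns* $v\in S_1\cap(-m,0]$, with entry $u_{t-v}$ if $t-v\le m$, and zero otherwise;
- *coefficient columns* $j\in[1,m]$, with entry $\xi_{t-j}$.

Apply the greedy rule in three rounds. First treat $u_m,\dots,u_1$ in this order. Next treat the $\xi_v$ with $v\in S_1$, and finally those with $v\in S_2\setminus S_1$. We claim that no row remains free, with probability tending to one.

Let $t_0$ be the first row in $[1,m]$ that is free after round one, with $t_0=m+1$ if there is none. Consider a past column $v\ge t_0-m$. It must already have been used when the cell $(t_0,v)$ was examined, so it was matched to a row larger than $t_0$. Round one therefore matches at least

$$\big|[1,t_0)\setminus S_1\big|+\big|S_1\cap[t_0-m,0]\big|\ge\min(q_1,1-q_1)\,m-o_P(n)$$

rows. By (5), with probability tending to one at most $m-cn$ rows remain free.

Let $A$ and $B$ be the free rows and the free coefficient columns after round two. They depend only on $S_1$, and $(A-B)\cap S_1=\emptyset$. Since $|B|\ge cn$, Lemma 1 applied to $S_1$ gives $|A|=o_P(n)$.

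Given $S_1$, each count $\#\{j\in B:t-j\in S_2\}$ is binomial with mean of order $n$. With probability tending to one, all these counts exceed $|A|$. Round three uses at most $|A|$ columns, so it cannot leave a row free. This proves the claim, and we work on this event from now on.

$3^0$. *A Jacobian.* Keep the selected cells in the rows $Z\cap[1,N]$. Associate $\varepsilon_v$ with past column $v$, and $u_j$ with coefficient column $j$. Together with $(\varepsilon_t)_{t\in S\cap[1,N]}$, the columns of the kept cells specify $N$ coordinates $\omega'$ of $\omega$. Put

$$Q(u,\varepsilon,\delta)=\det(\partial Y/\partial\omega').$$

Since $Y$ is linear in $\varepsilon$, we have $Q(u,\varepsilon,\delta)=\sigma^kQ(u,\xi,\delta)$ for some $k\le N$. At $\delta=0$ the rows indexed by $S$ are coordinate vectors. Thus $Q(u,\xi,0)$ is, up to sign, the minor of the kept cells, and Lemma 2 applies to it.

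As a polynomial in $\delta$,

$$Q(u,\xi,\delta)=Q(u,\xi,0)\prod_i(1-\delta/z_i),$$

with at most $N$ factors. For every complex $z\ne0$ we have $E|1-\delta/z|^{-1/2}\le C$, as is seen by treating $|z|\ge2\delta_0$ and $|z|<2\delta_0$ separately. Hölder's inequality and Lemma 2 therefore give

$$E\big[|Q(u,\varepsilon,\delta)|^{-1/(2N)}\mid S_1,S_2\big]\le C.$$

It follows that the event $\Omega_1=\{|Q|\ge e^{-n^{3/2}},\ \|\omega\|_\infty\le n\}$ has probability tending to one. On this event $Y\in[-n^2,n^2]^N$.

Given $S_1,S_2,\delta$, the vector $\omega$ has dimension at most $4n$ and density at most $C^n$. Fix its coordinates outside $\omega'$. By Bézout's theorem, a point has at most $2^N$ preimages under $\omega'\mapsto Y$ at which $Q\ne0$. Apply the area formula and integrate over the fixed coordinates. For every Borel set $V\subset\mathbf R^N$ we obtain

$$P\{Y\in V,\ \Omega_1\mid S_1,S_2,\delta\}\le C^n(2n)^{4n}2^Ne^{n^{3/2}}\operatorname{vol}(V)\le e^{2n^{3/2}}\operatorname{vol}(V). \tag{6}$$

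$4^0$. *Prediction at the additional times.* Let $F_t=F_t(X_1,\dots,X_{t-1})$, $n<t\le N$, be arbitrary predictors, and put

$$G_t=\{|F_t-X_t^*|\le\rho^{-y'n}\}.$$

Given $S$ and $\delta$, each $F_t$ is a function of $Y_1,\dots,Y_{t-1}$. If $t\in Z$, then $X_t^*=\delta Y_t$, and $G_t$ implies $|Y_t-F_t/\delta|\le e^{-cn}$.

Consider the points of $[-n^2,n^2]^N$ satisfying at least $n^{3/4}$ of these inequalities. Integrating in reverse time order, and summing over the possible index sets, bounds their volume by

$$2^N(2n^2)^Ne^{-cn^{7/4}}.$$

By (6), with probability tending to one, fewer than $n^{3/4}$ of the events $G_t\cap\{t\in Z\}$ occur. Their expected number is therefore $o(n)$. Since $G_t$ is independent of $\{t\in Z\}$,

$$\frac1{N-n}\sum_{t=n+1}^NP(G_t)\longrightarrow0,\qquad\text{uniformly over the predictors }F_t. \tag{7}$$

$5^0$. *Conclusion.* Given any estimator $\hat\phi$, take $F_t=\sum_{j\le n}\hat\phi_jX_{t-j}$. For each $t$, the Cauchy–Schwarz and Markov inequalities give

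$$|F_t-X_t^*|\le n\|\hat\phi-\phi\|+n\rho^{-n}$$

with probability at least $1-C/n$. Since $y'<y<1$, it follows that

$$P\{\|\hat\phi-\phi\|\le\rho^{-yn}\}\le P(G_t)+C/n.$$

By (7), the left side tends to zero uniformly in $\hat\phi$. The supremum over $\mathcal H_\rho$ of the probability of failure is at least its average under the prior, which proves the theorem. ■

### B.3 Proofs of Theorem 3 and Corollary 2

On the event $\Omega$ of Section B.1,

$$|\hat X_{n+1}-X_{n+1}^*|\le Cn^{3/2}\big(\|\hat\phi-\phi\|+\rho^{-d}\big).$$

Part (i) follows from Theorem 1 applied with a slightly larger $y$.

For part (ii), let $F(X_1,\dots,X_n)$ be any predictor, and take $F_t=F(X_{t-n},\dots,X_{t-1})$ in (7). By stationarity all the probabilities in (7) are equal, so each tends to zero uniformly in $F$.

For the corollary, note that

$$E(\hat X_{n+1}-X_{n+1})^2-\sigma^2=E(\hat X_{n+1}-X^*_{n+1})^2.$$

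The lower bounds follow from Theorems 2 and 3(ii). The procedures (1) always satisfy $\|\hat\phi-\phi\|^2\le Cn$ and $E|\hat X_{n+1}-X^*_{n+1}|^4\le Cn^4$. By the Cauchy–Schwarz inequality, the exceptional events in Theorems 1 and 3(i) contribute exponentially small amounts to the risks. ■

## C Proofs of auxiliary results

### C.1 Proof of Lemma 4

We use the following deterministic statement. It says that a filter with no lag-zero term carries many directions from $S$ into $Z$.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $\alpha_0,\beta_0>0$ with the following property for large $n$. Let $S$ be $\alpha_0$-regular, let $I\subset[1,n]$ be an interval with $\lceil\eta n\rceil$ points, and let $g\ne0$ be supported on $[1,n]$. Then the operator*

$$A_g:\mathbf R^{S\cap I}\to\ell_2(Z),\qquad A_gp=(g*p)|_Z,$$

*has at least $\beta_0n$ singular values exceeding $e^{-\eta n}\|g\|$.*

**Proof.** See Appendix C.2.

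We may assume $\gamma\le1$. There are $e^{o(n)}$ choices of $D$, so it suffices to treat a fixed $D$, with constants that do not depend on it. Put $\delta=e^{-\gamma n}$ and

$$R=(Z\cap(m,n])\setminus D,\qquad M=(\xi_{t-i})_{t\in R,\ 1\le i\le m},\qquad \mathcal K=\{h:\|h\|\le1,\ \|Mh\|\le\delta\}.$$

W.o.p. $\|M\|\le n^2$. We must show that $\mathcal K$ contains no unit vector.

Extend vectors by zeros, and let $\pi_j$ be the projection onto the coordinates $1,\dots,j$. For $0\le y\le x$ consider the following assertion.

$(\mathrm P_y)$ *For every $\alpha>0$ there is a set $\mathcal C$, depending only on $S$ and $D$, such that w.o.p. $|\mathcal C|\le e^{\alpha n^2}$ and every point of $\pi_{\lfloor yn\rfloor}\mathcal K$ is within $\delta e^{\alpha n}$ of $\mathcal C$.*

The assertion $(\mathrm P_0)$ is trivial. Since $x<\kappa$, the number $\vartheta=1-x-x/q$ is positive. We show that $(\mathrm P_y)$ implies $(\mathrm P_{\min(y+\vartheta,x)})$.

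Fix $0<\eta\le\vartheta/2$, and take $\beta_0$ from Lemma 5. Put

$$\beta=\min(\eta,\beta_0/3),\qquad \alpha=\beta^2/10,\qquad j=\lfloor yn\rfloor,\qquad w=\lfloor(y+\vartheta)n\rfloor,\qquad n_1=n-w.$$

Then $n_1>m$, and

$$q(n_1-m)=(x-qy)n+O(1)\ge m-j-O(1). \tag{8}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by $S$ and $(\xi_t)_{t<n_1}$.

$1^0$. *The early rows give a small net.* Let $M_1$ consist of the rows $t\le n_1$ of $M$, and let $M_2$ consist of the last $m-j$ columns of $M_1$.

Apply the greedy rule to $M_2$. By (8) and Lemma 1, used with a sufficiently small regularity parameter, it selects at least $m-j-\alpha n/2$ cells w.o.p. By Lemma 2, their minor has modulus at least $e^{-\alpha^2n^2/4}$ w.o.p.

If the corresponding submatrix had at least $\alpha n/2$ singular values not exceeding $e^{-\alpha n}$, that modulus would be at most $n^{2n}e^{-\alpha^2n^2/2}$. Hence, w.o.p.,

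$$\mathrm{rk}_{e^{-\alpha n}}M_2\ge m-j-\alpha n. \tag{9}$$

Take $\mathcal C$ from $(\mathrm P_y)$. The set

$$\mathcal K_1=\{h:\ \|h\|\le1,\ \|M_1h\|\le\delta,\ \operatorname{dist}(\pi_jh,\mathcal C)\le\delta e^{\alpha n}\}$$

is determined by $\mathcal F$ and contains $\mathcal K$ w.o.p.

Take two points of $\mathcal K_1$ associated with the same element of $\mathcal C$, and let $v$ be the difference of their last $m-j$ coordinates. Then $\|M_2v\|\le4n^2\delta e^{\alpha n}$. The component of $v$ along the right singular vectors counted in (9) therefore has norm at most $4n^2\delta e^{2\alpha n}$.

The orthogonal complement of these vectors has dimension at most $\alpha n$. Its unit ball splits into at most $(C/\delta)^{\alpha n}$ parts of diameter at most $\delta$. Thus, w.o.p., $\mathcal K_1$ has a $\delta e^{3\alpha n}$-net $\mathcal N$ consisting of at most $e^{3\alpha n^2}$ points of norm at most two. Choosing these points from a fixed fine grid makes $\mathcal N$ measurable with respect to $\mathcal F$.

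$2^0$. *The late rows test the net.* Define

$$A(h)=(h_{t-v})_{t\in R\cap(n_1,n],\ v\in S\cap[n_1,n)}.$$

This matrix depends only on $\pi_wh$, $S$ and $D$. The coordinates $t>n_1$ of $Mh$ form the vector $A(h)(\xi_v)_{v\in S\cap[n_1,n)}$ plus a term determined by $h$ and $\mathcal F$. Put

$$\mathcal D=\{h\in\mathbf R^m:\ \|h\|\le2,\ \mathrm{rk}_{\delta e^{\beta n}}A(h)<\beta n\}.$$

For $h\in\mathcal N\setminus\mathcal D$, Lemma 3 gives

$$P\{\|Mh\|\le\delta e^{4\alpha n}\mid\mathcal F\}\le C^ne^{-(\beta-4\alpha)\beta n^2}\le C^ne^{-6\alpha n^2}.$$

Every net point within $\delta e^{3\alpha n}$ of $\mathcal K$ satisfies $\|Mh\|\le\delta e^{4\alpha n}$. A union bound over $\mathcal N$ shows that, w.o.p., every point of $\mathcal K$ is within $\delta e^{3\alpha n}$ of $\mathcal D$. The set $\mathcal D$ depends only on $S$ and $D$.

$3^0$. *The set $\pi_w\mathcal D$ is small.* Put $b=\lceil\eta n\rceil$. Partition $\mathcal D$ according to the coordinates $h_{w-b+1},\dots,h_w$, using cubes of side $\delta$. There are at most $(5/\delta)^b\le e^{2\eta n^2}$ parts.

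For $h,h'$ in one part, let $g=\pi_{w-b}(h-h')$. Since $\|A(g)-A(h-h')\|\le n\delta$,

$$\mathrm{rk}_{3\delta e^{\beta n}}A(g)<2\beta n.$$

Let $I=[n_1,n_1+b)$. If $p$ is supported on $I$, then $g*p$ is supported on $(n_1,n]$. Hence $A(g)$ contains all the nonzero rows of $A_g$, except possibly those in $D$.

W.o.p. $S$ is $\alpha_0$-regular. If $g\neq 0$, Lemma 5 then shows that $A(g)$ has at least $\beta_0n-n^{3/4}\ge2\beta n$ singular values exceeding $e^{-\eta n}\|g\|$. Comparing the two bounds gives

$$\|\pi_{w-b}(h-h')\|\le3\delta e^{2\eta n}. \tag{10}$$

Take one point from each part and apply $\pi_w$. By (10) and step $2^0$, every point of $\pi_w\mathcal K$ is w.o.p. within $\delta e^{3\eta n}$ of the resulting set. Since $\eta$ can be arbitrarily small, the induction step is proved.

$4^0$. *Conclusion.* Finitely many steps give $(\mathrm P_x)$. Repeat $1^0$–$3^0$ once more, with $y=x$ and $\eta<\min(\vartheta/2,\gamma/3)$. Now $w-b\ge m$, so $\mathcal D$ consists of a single part, which contains $0$. By (10) and step $2^0$, w.o.p. every $h\in\mathcal K$ satisfies $\|h\|\le\delta e^{3\eta n}<1$. ■

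### C.2 Proof of Lemma 5

Normalize $\|g\|=1$ and put $b=|I|$. For real $a$ define $T_a:\mathbf R^I\to\ell_2(\mathbf Z)$ by $T_ap=g*p-ap$. This is multiplication by a polynomial of degree at most $n$ whose coefficient vector has norm at least one. In particular, $T_a$ is injective.

$1^0$. *A factor inequality.* We first prove an estimate of classical type. If $f$ and $p$ are polynomials with $\deg f\le n$ and $\deg p\le r$, then their coefficient norms satisfy

$$\|f\|_1\|p\|_1\le2^r\binom{n+2r}r^2\|fp\|_1. \tag{11}$$

Write $p=c_0\prod(1-a_iz)\prod(z-b_i)$ with $|a_i|,|b_i|\le1$, so that $\|p\|_1\le2^r|c_0|$. The reciprocal of the first product is dominated coefficientwise by $(1-z)^{-r}$. The first $n+r+1$ coefficients of the latter series sum to $\binom{n+2r}r$. Dividing $fp$ by the first product therefore increases its $\ell_1$ norm by at most this factor. After reversing the coefficients, the same argument applies to the second product. This proves (11).

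By (11), there is $\lambda\in(0,1/4]$, depending only on $\eta$, such that

$$\|T_ap\|\ge e^{-\eta n/2}\|p\| \tag{12}$$

for every $a$ and every $p$ supported on the first $\lceil2\lambda b\rceil$ points of $I$.

$2^0$. *A normalized graph.* The following normalization is in the spirit of the isotropic position of Forster (2002). Let $\tau_1,\dots,\tau_b$ be the singular values of $T_a$, and define $\zeta=\zeta(a)>0$ by

$$\sum_{i=1}^b\frac{\tau_i^2}{\tau_i^2+\zeta^2}=\lambda b.$$

The function $\zeta(a)$ is continuous, and (12) implies $\zeta\ge e^{-\eta n/2}$.

Put $W=T_a/\zeta$, and let $J:\mathbf R^I\to\ell_2(\mathbf Z)$ be the inclusion. Let $\Pi$ be the orthogonal projection of $\ell_2(\mathbf Z;\mathbf R^2)$ onto

$$V=\{(Jp,Wp):p\in\mathbf R^I\}.$$

Denote its $2\times2$ blocks by $\Pi_{tt'}$, and set $\Sigma=\sum_t\Pi_{tt}$. Then

$$\Sigma_{11}=(1-\lambda)b,\qquad \Sigma_{22}=\lambda b,\qquad \Sigma_{12}=\operatorname{tr}\big[J^\top W(\mathrm{Id}+W^\top W)^{-1}\big].$$

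As $a\to\pm\infty$ we have $W\to\mp\sqrt{\lambda/(1-\lambda)}\,J$, so $\Sigma_{12}$ changes sign. Choose $a$ with $\Sigma_{12}=0$. Then $\|\Sigma\|=(1-\lambda)b$.

Let $U$ be the forward shift. The spaces $V$ and $UV$ share a subspace of dimension $b-1$. Hence $\Pi-U\Pi U^{-1}\preceq ff^\top$ for some unit vector $f=(f_t)$, where $\preceq$ is the semidefinite order. Taking diagonal blocks gives

$$\Pi_{tt}-\Pi_{t-1,t-1}\preceq f_tf_t^\top.$$

By summation, every $\Pi_{tt}$ is dominated by $\Theta=\sum_tf_tf_t^\top$, which has trace one. With $\|\cdot\|_F$ denoting the Frobenius norm, it follows that

$$\sum_t\|\Pi_{tt}\|_F^2\le\operatorname{tr}(\Sigma\Theta)\le(1-\lambda)b,\qquad\text{while}\qquad \sum_{t,t'}\|\Pi_{tt'}\|_F^2=b. \tag{13}$$

$3^0$. *Averaging over shifts.* Let $k=\mathrm{rk}_{e^{-\eta n}}A_g$ and $r=\lceil\sqrt{\alpha_0}\,n\rceil$. There is a subspace of $\mathbf R^{S\cap I}$, of dimension at least $|S\cap I|-k-r$, whose elements $p$ vanish on the last $r$ points of $I$ and satisfy $\|A_gp\|\le e^{-\eta n}\|p\|$.

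For such $p$ and $0\le i<r$, the vector $U^i(Jp,Wp)$ belongs to $V$. Since $\zeta\ge e^{-\eta n/2}$, at most a fraction $e^{-\eta n}$ of its squared norm lies outside $S+i$.

Let $P_i$ be the coordinate projection onto $S+i$. Then $\Pi P_i\Pi$ has at least $|S\cap I|-k-r$ eigenvalues not smaller than $1-e^{-\eta n}$. Consequently

$$\sum_{t,t'\in S+i}\|\Pi_{tt'}\|_F^2=\operatorname{tr}\big[(\Pi P_i\Pi)^2\big]\ge sb-\alpha_0n-k-r-1.$$

Average this inequality over $0\le i<r$. Only indices $t,t'\in[1,2n]$ contribute. By regularity, a pair $t\ne t'$ receives weight at most $s^2+\sqrt{\alpha_0}$, and a pair $t=t'$ receives weight at most $s+\sqrt{\alpha_0}$. By (13), the average of the left side is at most

$$(s^2+\sqrt{\alpha_0})b+sq(1-\lambda)b=(s-sq\lambda+\sqrt{\alpha_0})b.$$

Hence $k\ge(sq\lambda\eta-4\sqrt{\alpha_0})n$. Taking $\sqrt{\alpha_0}=sq\lambda\eta/8$ and $\beta_0=sq\lambda\eta/2$ completes the proof. ■

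## References

[1] Fan, C. K. and Losonczy, J. (1996). Matchings and canonical forms for symmetric tensors. *Adv. Math.* **117**, 228–238.

[2] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

[3] Gamboa, F. and Gassiat, E. (1996). Blind deconvolution of discrete linear systems. *Ann. Statist.* **24**, 1964–1981.

[4] Gassiat, E. and Gautherat, E. (1999). Speed of convergence for the blind deconvolution of a linear system with discrete random input. *Ann. Statist.* **27**, 1684–1705.

[5] Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.* **29**, 417–444.

[6] Gruber, H. and Jirak, M. (2022). Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.

[7] Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33**, 2423–2474.

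[8] Onatski, A. and Kargin, V. (2024). The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

[9] Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8**, 147–164.

[10] Sun, Q. and Donoho, D. (2021). Convex sparse blind deconvolution. arXiv:2106.07053.
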